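# THE PRICE OF CONSENSUS: EXACT ONE-STEP CAPACITY OF LEARNED MULTI-MODAL MEMORIES ON FULL-SUPPORT MEMORYLESS SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consensus attention makes all modalities select the same prototype by adding their logits before a single softmax. We determine what this costs in storage capacity when the representations are learned. We assume independent prototypes, and prototype–cue pairs whose sites are drawn independently from a strictly positive law on finite alphabets. Retrieval is judged by the first consensus formed from the cue. Optimized over all per-modality encoders, key banks, embedding dimensions and bank graphs, the critical exponential load equals the mutual information between prototype and cue minus a *connected information*. Above this load the error stays bounded away from zero, even if every logit is an arbitrary real number fitted to the entire stored memory. If the keys are computed from their own prototypes by encoders with subexponentially many trained bits, the retrieval probability falls to zero, and the formula extends to experts with overlapping receptive fields. The proofs combine the density Hales–Jewett theorem with rings of confusable prototypes hidden in the random memory.

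## 1 INTRODUCTION

A multi-modal memory has to keep its modalities in agreement, and it should also use all the evidence they carry. Agliari et al. (2026a) meet the first requirement with Consensus Split-Bank Attention (CSA). Its single Product-of-Experts distribution (Hinton, 2002) prevents the chimeric outcome in which different modalities attend to different prototypes. They compute a critical load for Gaussian keys and a fixed query, and leave learned and non-Gaussian representations open. This raises the question of whether a sufficiently well-trained consensus memory can meet the second requirement too.

Capacity results for exponential associative memories generally fix the score and then study the noise (Ramsauer et al., 2020; Lucibello & Mézard, 2024; Agliari et al., 2026b). Mismatched decoding likewise gives exact random-coding thresholds for a fixed score that is a sum over sites (Merhav et al., 1994), with applications to neural decoders that ignore correlations (Latham & Nirenberg, 2005). Additive fusion is known to miss cross-modal interactions (Hessel & Lee, 2020), but this observation gives no capacity. A bound on learning must cover logits that are unbounded, are not sums over sites, and are adapted to the very distractors that have been stored.

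We prove such a bound for full-support memoryless sources on finite alphabets, and show that it is attained. The best one-step capacity of CSA is

$$\alpha_c=I(X;Y)-D(P\,\|\,P^*).$$

Here $P$ is the law of one site of a prototype $X$ and its cue $Y$. The law $P^*$ has maximum entropy among those that preserve the cue distribution and every prototype–modality marginal. The first term is the capacity of an unrestricted decoder. For two modalities, the second is the third-order connected information of Schneidman et al. (2003); see also Amari (2001). It is therefore exactly the storage rate that consensus gives up (Theorem 1). Under additional restrictions on the learner, we also obtain a zero–one transition (Theorem 2) and the optimal cross-entropy (Theorem 3). All proofs are in the appendices.

## 2 THE LEARNED CONSENSUS FRAMEWORK

**Source and load.** Fix finite alphabets $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_L$ and a strictly positive law $P$ for $(X,Y)$, where $Y=(Y_1,\dots,Y_L)$. These assumptions hold throughout, and logarithms are natural. A letter of $\mathcal X$ may itself be a tuple of features, one for each modality.

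At load $\alpha>0$, the memory $\Xi=(\xi_1,\dots,\xi_K)$ consists of $K=\lceil e^{\alpha n}\rceil$ independent prototypes with law $P_X^n$. A target $\mu^*$ is chosen uniformly. The cue $y=(y^{(1)},\dots,y^{(L)})$ is drawn from $P^n(\cdot\mid\xi_{\mu^*})$. We let $n\to\infty$.

**Learned CSA.** Given queries $z^{(a)}\in\mathbb R^d$, keys $k_\mu^{(b)}\in\mathbb R^d$ and a row-stochastic bank graph $\bar A$, CSA computes

$$S_\mu(y)=\sum_{a,b}\bar A_{ab}\big\langle z^{(a)}(y^{(a)}),k^{(b)}_\mu\big\rangle=\sum_{a=1}^L\ell^{(a)}_\mu(y^{(a)}),\qquad p_\mu=\frac{e^{S_\mu}}{\sum_\nu e^{S_\nu}}. \tag{1}$$

The temperature is absorbed into the logits $\ell^{(a)}_\mu$. A *learning rule* is any map from $\Xi$ to real-valued functions $\ell^{(a)}_\mu$. This includes every choice of encoders, keys, graph, dimension, loss and optimizer. Rules may be taken deterministic, since a random seed can be fixed to a value at least as good as the average.

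We use the signal-versus-distractor criterion of Agliari et al. (2026a):

$$P_{\rm ret}:=\mathbb P\big(S_{\mu^*}(y)>S_\nu(y)\ \text{ for all }\nu\ne\mu^*\big).$$

The probability is over the memory, the target and the cue.

**Receptive fields.** More generally, expert $a$ may see a set $N_a\subseteq[L]$ of modalities, for instance after cross-attention between neighbouring cues. Then $S_\mu=\sum_a\ell_\mu^{(a)}(y^{(N_a)})$. Plain CSA is the case $N_a=\{a\}$.

**Maximum-entropy projection.** Define

$$\alpha_c:=\min\big\{I_Q(X;Y):\ Q_Y=P_Y,\ \ Q_{XY_{N_a}}=P_{XY_{N_a}}\text{ for every }a\big\}. \tag{2}$$

The minimizer $P^*$ is the law of largest entropy under these constraints. It satisfies (Appendix A.1)

$$\log P^*(x,y)=\sum_a\theta_a(x,y_{N_a})+\eta(y),\qquad \alpha_c=I_P(X;Y)-D(P\|P^*). \tag{3}$$

## 3 CAPACITY THEORY: CONNECTED INFORMATION SETS THE LOSS

**Theorem 1 (Exact Capacity of Learned Consensus).** *Consider plain CSA on the source of Section 2.*

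***(i)*** *If $\alpha<\alpha_c$, then on every bank graph there are queries and keys of dimension $d=O(n)$ for which $P_{\rm ret}\to1$.*

***(ii)*** *If $\alpha>\alpha_c$, there is $\varepsilon>0$ such that, for all large $n$, every learning rule has $P_{\rm ret}\le1-\varepsilon$.*

Thus the bank graph has no effect on the optimal capacity. Consensus loses nothing if and only if $P=P^*$, that is, if and only if the single-site posterior already has the form $P(x\mid y)\propto\prod_a e^{\theta_a(x,y_a)}$. Otherwise no amount of width or training repairs the loss.

**Rings of rivals.** Above $\alpha_c$, the memory contains rivals that match each modality of the cue with the same statistics as the target. Reliable retrieval forces each modality to maintain a margin, possibly negative, between target and rival, and these margins must have a positive sum. We then find rings in which each prototype is a rival of the previous one. If the whole ring shares a cue in one modality, that modality's logit differences telescope, so its margins sum to at most zero. The main step shows that this inequality persists when the shared cue is removed. It then holds for all modalities on a single ring, which is a contradiction.

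**Encoded keys.** Call a rule *encoder-based* if $\ell^{(a)}_\mu=f_a(\xi_\mu,y^{(N_a)})$, where $f=(f_a)$ is selected, after seeing $\Xi$, from a fixed class $\mathcal C_n$ with $\log|\mathcal C_n|\le e^{o(n)}$. This covers query and key encoders described by subexponentially many trained bits.

**Theorem 2 (Zero–One Transition for Encoded Keys).** *Let the receptive fields be arbitrary. If $\alpha<\alpha_c$, some encoder-based rule has $P_{\rm ret}\to1$. If $\alpha>\alpha_c$, every encoder-based rule has $P_{\rm ret}\to0$. In that case, for each $\delta>0$, with probability tending to one at least $e^{(\alpha-\alpha_c-\delta)n}$ distractors score at least as high as the target.*

**Theorem 3 (Optimal Cross-Entropy).** *Let the receptive fields be arbitrary, and let $b_n/n\to\infty$ with $\log b_n=o(n)$. Over all learning rules with $|\ell^{(a)}_\mu|\le b_n$,*

$$\frac1n\inf\mathbb E[-\log p_{\mu^*}]\longrightarrow\max\{0,\alpha-\alpha_c\}.$$

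## 4 SOLVABLE EXAMPLES

**Example 1: Two binary modalities.** For $x,y_1,y_2\in\{\pm1\}$ and $|m_1|+|m_2|+|r|+|t|<1$, let

$$P=\tfrac18\,(1+m_1xy_1+m_2xy_2+r\,y_1y_2+t\,xy_1y_2).$$

The laws allowed in (2) differ only in $t$. Flipping all three spins sends $t$ to $-t$, so strict concavity of entropy gives $t=0$ for $P^*$. The capacity of CSA is therefore independent of $t$. When $m_1=m_2=r=0$ it is zero, while the unrestricted capacity tends to $\log2$ as $t\to1$.

**Example 2: An uninformative modality can help.** Take $m_2=t=0$ and $m_1,r\ne0$. Then $Y_2$ is independent of $X$, yet $\alpha_c=I(X;Y_1,Y_2)>I(X;Y_1)$. The synergy of Bertschinger et al. (2014), whose definition omits the constraint $Q_Y=P_Y$, is positive here although consensus loses nothing.

**Example 3: Topology of the cues.** Let $Y_1,\dots,Y_L$ be independent uniform spins, and let $X$ be their product, flipped with probability strictly between $0$ and $1/2$. If some expert sees every modality, then $\alpha_c=I(X;Y)>0$. If each expert misses even one, the uniform law is allowed in (2) and $\alpha_c=0$. In the setting of Theorem 2, a star can thus have exponential capacity when an almost complete graph has none.

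## 5 CONCLUSION, LIMITATIONS & FUTURE WORK

For full-support memoryless sources, the one-step capacity of consensus attention over all learned representations is the finite-dimensional convex program (2). Its gap to unrestricted retrieval is the connected information $D(P\|P^*)$.

**Positioning.** The achievability argument is a standard computation in mismatched decoding; the contribution is the converse. For two modalities, the constraint set in (2) also appears in the synergy bounds of Liang et al. (2023). For disjoint views, Lemma 2 is close to the zero-rate converse of Shalaby & Papamarcou (1992) and follows from reverse hypercontractivity (Mossel et al., 2013). Our proof permits overlapping views. It uses marginal-preserving moves, as in Diaconis & Sturmfels (1998), and a link between product spaces and density theorems of the kind studied by Hązła et al. (2015). Lemma 3 is a version of soft covering (Wyner, 1975). Telescoping around a ring is the idea behind cyclic monotonicity (Rochet, 1987).

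**Limitations & future work.** The converses concern the first consensus. They do not bound later iterations or stacked blocks, which can pass information between the cues. For unrestricted rules, Theorem 1 excludes vanishing error but does not show that $P_{\rm ret}\to0$, and it does not cover overlapping receptive fields. The use of a density theorem gives no practical finite-size estimates. Sources with zeros, continuous alphabets or dependent sites are not treated.

## A FORMAL DERIVATIONS: PROJECTION & ACHIEVABILITY

A *word* is an element of $\mathcal X^n$. "With high probability" (w.h.p.) means with probability tending to one. Distances between laws are in total variation.

### A.1 The Maximum-Entropy Projection

The constraints in (2) fix both $H(X)$ and $H(Y)$, so minimizing $I_Q$ is the same as maximizing $H(Q)$. The maximizer is unique by strict concavity. It is strictly positive, because $P>0$ is feasible and entropy has infinite slope at zero. Lagrange multipliers give the first identity in (3).

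That identity implies $\mathbb E_P\log P^*=\mathbb E_{P^*}\log P^*$. Hence $D(P\|P^*)=H(P^*)-H(P)=I_P(X;Y)-\alpha_c$. It also shows that

$$\iota_n(\xi,y):=\sum_{i=1}^n\log\frac{P^*(\xi_i,y_i)}{P_X(\xi_i)P_Y(y_i)}$$

has mean $n\alpha_c$ under both $P^n$ and $(P^*)^n$. Here $i$ indexes sites.

### A.2 Achievability in Theorems 1–3

Set

$$S_\mu(y)=\sum_{i=1}^n\Big[\sum_a\theta_a(\xi_{\mu,i},y_i^{(N_a)})-\log P_X(\xi_{\mu,i})\Big].$$

This rule is encoder-based and has logits of size $O(n)$. To realize it as CSA, give each expert its own block of coordinates, in which its query encodes its cue site by site in one-hot form. Let the key of $\mu$ list the corresponding values of $\theta_a$, with $-\log P_X$ included in the first block. Use this key in every bank. Since the rows of $\bar A$ sum to one, (1) gives the stated score with $d=O(n)$.

By (3), $S_\mu(y)-\iota_n(\xi_\mu,y)$ does not depend on $\mu$. For a distractor, $\mathbb E[e^{\iota_n(\xi_\nu,y)}\mid\xi_{\mu^*},y]=1$. Jensen's inequality gives

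$$\mathbb E[-\log p_{\mu^*}]\le\mathbb E\log\big(1+Ke^{-\iota_n(\xi_{\mu^*},y)}\big)\le n\max\{0,\alpha-\alpha_c\}+O(\sqrt n).$$

If $\alpha<\alpha_c$, the middle expression tends to zero by Hoeffding's inequality and $|\iota_n|=O(n)$. A retrieval failure implies $p_{\mu^*}\le1/2$, so $P_{\rm ret}\to1$. □

## B FORMAL DERIVATIONS: EQUAL MARGINALS & HIDDEN PROTOTYPES

### B.1 Decomposition into Cube Moves

Let $\Omega=\prod_{v\in V}\Omega_v$ be a finite product, and let $\mathcal F$ be a nonempty family of subsets of $V$, called *faces*. A *cube with directions $T\subseteq V$* consists of two letters, labelled $0$ and $1$, for each $v\in T$, and one fixed letter for each $v\notin T$. Let $E$ and $O$ be the uniform laws on its even and odd corners. The signed measure $O-E$ has zero marginal on every set that does not contain $T$.

**Lemma 1 (Cube Moves).** *Let $J,J'$ be strictly positive laws on $\Omega$ with equal marginals on every face. They are joined by a finite chain of strictly positive laws in which each step has the form $M\mapsto M+t(O-E)$. Here $0<t<1/2$, $M\ge2tE$, and the direction set of the cube is contained in no face.*

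*Proof.* Fix a letter $0_v$ in each alphabet. Use the basis of $\mathbb R^{\Omega_v}$ consisting of $\delta_{0_v}$ and the vectors $\delta_\omega-\delta_{0_v}$ with $\omega\ne0_v$. For a tensor product of basis vectors, let $T$ be the set of factors of the second kind.

Taking the marginal on a face $F$ kills the tensors with $T\not\subseteq F$, and sends the others to linearly independent vectors. Hence $J'-J$ involves only tensors whose $T$ lies in no face. We can therefore write $J'-J=\sigma_1+\dots+\sigma_q$, where each $\sigma_j$ is a positive multiple of some $O-E$. Signs are adjusted by exchanging the labels in one direction.

Add $\sigma_1/r,\dots,\sigma_q/r$ in turn, and repeat $r$ times. The intermediate laws stay within $O(1/r)$ of the segment $[J,J']$, and each step has $t=O(1/r)$. All the requirements hold for large $r$. □

### B.2 Contiguity on Thresholds of Local Sums

An *$\mathcal F$-sum* on $\Omega^n$ is a function $\Phi(\omega)=\sum_{F\in\mathcal F}\phi_F(\omega_F)$. Each $\phi_F$ is an arbitrary real function of the $F$-components of all $n$ sites.

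**Lemma 2 (Contiguity).** *Let $J,J'$ be as in Lemma 1. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all $n$ and all $\mathcal F$-sums $\Phi$,*

$$J^n(\Phi>0)\ge\varepsilon\quad\Longrightarrow\quad (J')^n(\Phi>0)\ge\varepsilon'.$$

We use the density Hales–Jewett theorem (Furstenberg & Katznelson, 1991). It states that for every finite alphabet $G$ and $\gamma>0$ there is $r$ such that each subset of $G^r$ of density at least $\gamma$ contains a combinatorial line. A line is obtained by choosing a nonempty set of coordinates, fixing all the others, and letting the chosen ones take a common value that ranges over $G$.

*Proof.* By Lemma 1, it suffices to treat one cube move. For a suitable law $J_0$,

$$J=(1-2t)J_0+2tE,\qquad J'=(1-2t)J_0+2t\,\frac{E+O}2.$$

Sample both product measures as follows. Put each site in a set $\mathcal I$ with probability $2t$, and draw the letters outside $\mathcal I$ from $J_0$. Identify the cube with $\mathbb F_2^T$, and let $G$ be its subgroup of even vectors. The letters in $\mathcal I$ are uniform on $G$ under $J$, and uniform on $\mathbb F_2^T$ under $J'$.

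With probability at least $\varepsilon/2$ over $\mathcal I$ and the outside letters, the set $\mathcal A=\{u\in G^{\mathcal I}:\Phi(u)>0\}$ has density at least $\varepsilon/2$. Fix such an outcome. For $h\in\mathbb F_2^{\mathcal I}$ and $g\in\mathbb F_2^T$, write $u+hg=(u_i+h_ig)_{i\in\mathcal I}$. We claim that for independent uniform $u\in G^{\mathcal I}$ and $h$,

$$\mathbb P(u+hg\in\mathcal A\text{ for all }g\in G)\ge\kappa, \tag{4}$$

where $\kappa>0$ depends only on $\varepsilon$ and $|G|$.

To prove (4), we average as in Varnavides (1959). Take $r$ from the density theorem with $\gamma=\varepsilon/4$. Draw $u,h^1,\dots,h^r$ independently and uniformly, and map $(g_1,\dots,g_r)\in G^r$ to $u+\sum_sh^sg_s$. Each image is uniform on $G^{\mathcal I}$. So, with probability at least $\varepsilon/4$, the preimage of $\mathcal A$ has density at least $\varepsilon/4$ and contains a line. There are at most $(|G|+1)^r$ lines. The image of any fixed line is $\{u'+h'g:g\in G\}$, with $u',h'$ independent and uniform. This proves (4) with $\kappa=(\varepsilon/4)(|G|+1)^{-r}$.

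Every face omits some $v\in T$, and flipping $g_v$ leaves that face's term unchanged. Therefore

$$\sum_{g\text{ even}}\Phi(u+hg)=\sum_{g\text{ odd}}\Phi(u+hg).$$

On the event in (4) the left side is positive, so some odd term is positive. For each fixed odd $g$, the point $u+hg$ is uniform on $(\mathbb F_2^T)^{\mathcal I}$. There are $|G|$ odd vectors, so $(J')^n(\Phi>0)\ge\varepsilon\kappa/(2|G|)$. □

**Remark 1.** The lemma is symmetric in $J$ and $J'$. Thus, along any sequence of $\mathcal F$-sums, $\mathbb P(\Phi>0)\to0$ under one product law if and only if it does under the other. By conditioning, this remains true when $\Phi$ depends on extra randomness independent of $\omega$. It also applies to the events $\Phi\le0$, since on a finite space these have the form $c-\Phi>0$ for a small constant $c>0$.

### B.3 Erasing Planted Prototypes

To *plant* words in a list means to put them at uniformly random distinct labels, and to fill the remaining labels with independent $P_X^n$ words.

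**Lemma 3 (Erasure).** *Let $B$ be side information and let $(\zeta_j)_{j\in U}$ be random words, with $|U|\le m$. For nonempty $A\subseteq U$, set*

$$\Lambda_A=\frac{\mathbb P(\zeta_A\mid B)}{\prod_{j\in A}P_X^n(\zeta_j)}.$$

*Fix $\delta>0$, and let $\mathcal G$ be the event that $\Lambda_A\le e^{(\alpha-\delta)n|A|}$ for all such $A$. Plant the words in a list of length at least $K/2$. The joint law of $B$ and this list is within $\mathbb P(\mathcal G^c)+O_m(e^{-\delta n/2})$ of the law of $B$ and an independent i.i.d. list.*

*Proof.* Condition on $B$. Relative to the i.i.d. list, the planted list has density $Z$, the average of $\Lambda_U$ over all injective placements of $U$. Let $Z'\le Z$ be the corresponding average of $\Lambda_U\mathbf 1_{\mathcal G}$. Under the i.i.d. law, $\mathbb EZ'=\mathbb P(\mathcal G\mid B)$.

Disjoint placements give independent terms. A fraction $O_m(K^{-s})$ of the pairs of placements share exactly $s\ge1$ labels. Given the shared words, the two terms of such a pair are independent. The conditional mean of the first is at most $\Lambda_A\mathbf 1\{\Lambda_A\le e^{(\alpha-\delta)ns}\}$ for some $A$ of size $s$. The second has mean at most one. Hence

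$$\operatorname{Var}Z'\le\sum_{s=1}^mO_m(K^{-s})\,e^{(\alpha-\delta)ns}=O_m(e^{-\delta n}).$$

Finally, $\frac12\mathbb E|Z-1|\le\mathbb P(\mathcal G^c\mid B)+\frac12\sqrt{\operatorname{Var}Z'}$. Average over $B$. □

**Remark 2.** We apply the lemma with $\alpha\ge3\delta$, to conditional laws that are products over sites. Suppose that, outside a fixed set of at most $\tau n$ sites, the contributions to $\log\Lambda_A$ are independent and bounded, with means at most $(\alpha-3\delta)|A|$. If

$$\tau\log(1/\min_xP_X(x))\le\delta, \tag{5}$$

the exceptional sites contribute at most $\delta n|A|$. Hoeffding's inequality then bounds the distance in Lemma 3 by $O(e^{-cn})$. Both $c\in(0,\delta/2]$ and the implied constant are *independent of $\tau$*. Other planted words and their labels may be included in $B$, in which case the lemma is applied to the remaining labels.

## C FORMAL DERIVATIONS: CONVERSE BOUNDS

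Throughout this appendix, $\alpha>\alpha_c$.

### C.1 The Pair Experiment

Define the strictly positive law $R(x,x',y)=P(x,y)\,P^*(x'\mid y)$. Under $R$, the pair $(X',Y)$ has law $P^*$. Thus $(X,Y_{N_a})$ and $(X',Y_{N_a})$ have the same law, and

$$I(X;X',Y_{N_a})=I(X';X,Y_{N_a})\le I(X';X,Y)=\alpha_c. \tag{6}$$

In the *pair experiment*, we draw $(\xi,\xi',y)\sim R^n$ and plant $\xi,\xi'$ in a memory $\Xi$ of size $K$, at labels $\mu,\nu$. By (6) and Remark 2, we can erase $\xi'$ given $(\xi,y,\mu)$. Hence $(\Xi,\mu,y)$ is exponentially close in law to the real triple $(\Xi,\mu^*,y)$.

### C.2 Proof of Theorem 1(ii)

Suppose the statement fails. Then some sequence of rules has $P_{\rm ret}\to1$ along a subsequence of $n$, to which we restrict. Put $\delta=(\alpha-\alpha_c)/4$, so that $\alpha_c+\delta=\alpha-3\delta$.

**1. Each modality has a margin.** In the pair experiment, let $\Delta_a=\ell^{(a)}_\mu(y^{(a)})-\ell^{(a)}_\nu(y^{(a)})$. By C.1, $\mu$ beats every other label w.h.p., so $\sum_a\Delta_a>0$ w.h.p.

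Let $R^\circ(x,x',y)=R(x,x')\prod_aR(y_a\mid x,x')$. This law has the same marginals as $R$ on the faces $\{X,X',Y_a\}$. Given the labels and the unplanted words, $\sum_a\Delta_a$ is a sum over these faces. By Remark 1, the probability $\varepsilon_n$ that $\sum_a\Delta_a\le0$ under $R^\circ$ tends to zero.

Put $q_n=\max(\varepsilon_n,1/n)^{1/(2L)}$ and define

$$c_a(\mu,\nu)=\min\{t:\mathbb P(\Delta_a\le t\mid\Xi,\mu,\nu)\ge q_n\}.$$

This is a deterministic function of $(\Xi,\mu,\nu)$, and it is the same under $R$ and $R^\circ$. Under $R^\circ$ the $\Delta_a$ are conditionally independent, so $\varepsilon_n\ge q_n^L\,\mathbb P(\sum_ac_a\le0)$. Also $\mathbb P(\Delta_a<c_a)\le q_n$. Hence, w.h.p. in the pair experiment,

$$\sum_ac_a(\mu,\nu)>0,\qquad c_a(\mu,\nu)\le\ell^{(a)}_\mu(y^{(a)})-\ell^{(a)}_\nu(y^{(a)})\quad\text{for every }a. \tag{7}$$

**2. A ring law for each modality.** Fix $a$. For a letter $w\in\mathcal Y_a$, let

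$$\pi_w(x)=P(x\mid Y_a=w),\qquad \Pi_w(x,x')=R(x'\mid X=x,Y_a=w).$$

Since $(X,Y_a)$ and $(X',Y_a)$ have the same law, $\pi_w$ is stationary for $\Pi_w$. For large $m$,

$$\widetilde\Pi_w(x,x')=\frac{\Pi_w(x,x')-(2/m)\,\pi_w(x')}{1-2/m}$$

is a strictly positive kernel with the same stationary law, and it converges to $\Pi_w$ as $m\to\infty$. Using (6), fix an even $m\ge4$ such that, for every $a$, one stationary step of this kernel satisfies

$$H(X'\mid X,Y_a)=H(X\mid X',Y_a)\ge H(X)-\alpha_c-\delta. \tag{8}$$

Now generate letters $(X_j)_{j\in\mathbb Z_m}$ on a cycle. Draw $Y_a$, and independently delete a uniformly chosen pair of opposite edges. Let $W$ record these two choices. On the two remaining paths, run independent stationary chains with kernel $\widetilde\Pi_{Y_a}$, in the direction of increasing $j$. Let $J_a$ be the resulting strictly positive law of $(X_j)$.

The construction has three properties.

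**(a)** *Each $(X_j,X_{j+1},Y_a)$ has the law of $(X,X',Y_a)$ under $R$.* The edge is deleted with probability $2/m$, and its endpoints are then independent given $Y_a$. Mixing the two cases recovers $\Pi_{Y_a}$.

**(b)** *If $V_0$ consists of two adjacent or two opposite vertices, and $A$ is disjoint from $V_0$, then*

$$\mathbb E\log\frac{\mathbb P(X_A\mid X_{V_0},W)}{\prod_{j\in A}P_X(X_j)}=|A|H(X)-H(X_A\mid X_{V_0},W)\le(\alpha-3\delta)|A|.$$

To see this, fix the deleted edges. The set $V_0$ meets each path in a connected or empty set. Reveal the other vertices moving outward from that set, or from an endpoint if it is empty. By the Markov property and (8), each new letter has entropy at least $H(X)-\alpha_c-\delta$ given $Y_a$ and all the letters already known. The chain rule, and the fact that conditioning reduces entropy, give the bound for any subset $A$.

**(c)** *If $V_0$ is an opposite pair, the two open arcs between its vertices are independent given $(X_{V_0},W)$.* Each path contains exactly one vertex of $V_0$, which separates its part in one arc from its part in the other.

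**3. Telescoping.** Given a law on $\mathcal X^m$ for each of the $n$ sites, the *ring experiment* draws the sites independently and plants the resulting $m$ words at labels $\mu_0,\dots,\mu_{m-1}$. Define

$$\Psi_a=\sum_{j\in\mathbb Z_m}c_a(\mu_j,\mu_{j+1}).$$

Suppose all sites have law $J_a$. The latent variables $W$ then supply a cue $y^{(a)}$ common to the whole ring. For each $j$, property (b) and Remark 2 let us erase all ring words except those at $\mu_j$ and $\mu_{j+1}$. By (a), the law of $(\Xi,\mu_j,\mu_{j+1},y^{(a)})$ is within $o(1)$ of that of $(\Xi,\mu,\nu,y^{(a)})$ in the pair experiment.

Sum (7) over the $m$ edges. The logits of modality $a$ cancel, so

$$\Psi_a\le0\quad\text{and}\quad\sum_{b=1}^L\Psi_b>0\qquad\text{w.h.p. when all sites have law }J_a. \tag{9}$$

It remains to show that $\Psi_a\le0$ also holds w.h.p. when all sites have law $J_1$. Applied to every $a$, this contradicts the second inequality in (9) for $J_1$.

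**4. Reduction to a change on a small block.** By (a), $J_a$ and $J_1$ have the same edge marginals. Apply Lemma 1 with the edges as faces. Since $m\ge4$, the direction set of each move contains two nonadjacent vertices. After a rotation these are $0$ and $r$, with $2\le r\le m/2$. They lie in different open arcs $U,U'$ of the opposite pair $V_0=\{1,1+m/2\}$. The move therefore preserves the marginals on both half-rings, $V_0\cup U$ and $V_0\cup U'$.

Let $c$ be the constant of Remark 2 for the conditional laws in (b). Choose $\tau>0$ satisfying (5) and $m\tau\log|\mathcal X|\le c/2$. Split the sites into a bounded number of blocks of size at most $\tau n$. Change the blocks from $J_a$ to $J_1$ one at a time, following the chain of moves within each block.

The total number of steps is independent of $n$. It therefore suffices to show that one step preserves the property $\mathbb P(\Psi_a>0)\to0$. In such a step, the law on a block $\mathcal I$ changes from $M$ to $M'$. Both laws are strictly positive, and they agree on two half-rings. Every site outside $\mathcal I$ has law $J_a$ or $J_1$.

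**5. Planting every pattern on the block.** We build a memory that contains many versions of the ring.

1. Outside $\mathcal I$, draw the latent variables $W$ and the letters of the two words indexed by $V_0$.
2. For each pattern $u\in(\mathcal X^U)^{\mathcal I}$, make a copy of the arc $U$ that equals $u$ on $\mathcal I$. Outside $\mathcal I$, draw it from its conditional law given the variables of item 1. Do the same for each pattern $u'$ of the arc $U'$. All copies are conditionally independent.
3. Assign distinct random labels to the two $V_0$-words and to the words of all the copies. Fill the other labels with i.i.d. words. Let $\Theta$ denote everything drawn so far.
4. Independently of $\Theta$, draw $(u_0,u,u')\sim M^{\mathcal I}$. Write $u_0$ into the two $V_0$-words on $\mathcal I$, which completes $\Xi$. Select the ring formed by these two words and the copies indexed by $u$ and $u'$.

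By (c), the selected words have exactly the law required in the ring experiment.

There are at most $2|\mathcal X|^{m\tau n}\le2e^{cn/2}$ copies, so fewer than $K/2$ labels are planted when $n$ is large. Erase the unselected copies one at a time. As side information use $(u_0,u,u')$, the latent variables, and all the other planted words with their labels. Outside $\mathcal I$, the conditional law of the copy being erased is the one in (b). Remark 2 therefore applies, with exceptional set $\mathcal I$, and each erasure costs $O(e^{-cn})$.

The total cost is $O(e^{-cn/2})$. So $\Xi$ and the selected labels are jointly within $o(1)$ of the ring experiment with law $M$ on $\mathcal I$. The same holds with $M'$ in item 4, and the law of $\Theta$ is identical in the two cases.

Given $\Theta$, the entire memory depends only on $u_0$. The patterns $u$ and $u'$ only select labels. Splitting the edges between the two half-rings gives

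$$\Psi_a=\phi_\Theta(u_0,u)+\phi'_\Theta(u_0,u').$$

This is a sum over the faces $V_0\cup U$ and $V_0\cup U'$, on which $M$ and $M'$ agree. By Lemma 2 and Remark 1, $\mathbb P(\Psi_a>0)\to0$ under $M$ implies the same under $M'$. This completes the step, and gives the contradiction with (9). □

### C.3 Proof of the Converse in Theorem 2

Fix $0<\delta<\alpha-\alpha_c$. For a fixed $f$, put

$$s(\xi,y)=\sum_af_a(\xi,y^{(N_a)}),\qquad \rho(\xi,y)=P_X^n\{\xi':s(\xi',y)\ge s(\xi,y)\},$$

and let $\mathcal A_f=\{\rho<e^{-n(\alpha_c+\delta)}\}$.

For each $y$, the section of $\mathcal A_f$ is an upper level set of $s(\cdot,y)$. Hence $\mathcal A_f=\{s(\xi,y)-h(y)>0\}$ for some function $h$. Considering the lowest-scoring word of a nonempty section shows that every section has $P_X^n$-measure less than $e^{-n(\alpha_c+\delta)}$. A change of measure gives

$$(P^*)^n(\mathcal A_f)\le(P^*)^n\big(\iota_n>n(\alpha_c+\delta/2)\big)+e^{-n\delta/2},$$

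which tends to zero uniformly in $f$. The function $s-h$ is a sum over the faces $\{X,Y_{N_a}\}$ and $\{Y_1,\dots,Y_L\}$, on which $P$ and $P^*$ agree. By Lemma 2, $\varepsilon_n:=\sup_fP^n(\mathcal A_f)\to0$.

We now allow $f$ to depend on the memory, using two concentration bounds.

- For fixed $f$, Hoeffding's inequality gives $K^{-1}\sum_\mu P^n(\mathcal A_f\mid\xi_\mu)\le\varepsilon_n+1/n$, except with probability $e^{-2K/n^2}$.
- For fixed $f$ and $(\xi,y)\notin\mathcal A_f$, the number of labels $\nu$ with $s(\xi_\nu,y)\ge s(\xi,y)$ is binomial with mean at least $\lambda=e^{n(\alpha-\alpha_c-\delta)}$. It is at least $\lambda/2$, except with probability $e^{-\lambda/8}$.

There are $e^{O(n)}$ pairs $(\xi,y)$ and at most $\exp(e^{o(n)})$ choices of $f$. By a union bound, w.h.p. both estimates hold for all of them simultaneously. On that event, for the selected $f$, the pair $(\xi_{\mu^*},y)$ lies outside $\mathcal A_f$ with conditional probability at least $1-\varepsilon_n-1/n$. When it does, at least $\lambda/2-1$ distractors score at least as high as the target. Since $\delta$ is arbitrarily small, the theorem follows. □

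### C.4 Proof of the Lower Bound in Theorem 3

The loss is nonnegative, so only $\alpha>\alpha_c$ needs proof. It is also at most $\log K+2Lb_n=e^{o(n)}$. By C.1, we may compute its mean in the pair experiment at a cost of $o(1)$.

By (6) and Remark 2, we can also erase $\xi$ given $(\xi',y^{(N_a)},\nu)$. Thus both $(\Xi,\mu,y^{(N_a)})$ and $(\Xi,\nu,y^{(N_a)})$ are exponentially close in law to the real triple $(\Xi,\mu^*,y^{(N_a)})$. Since $b_n=e^{o(n)}$, summing over $a$ gives $\mathbb ES_\nu-\mathbb ES_\mu=o(1)$.

Apply the Gibbs variational inequality to the posterior law of $\nu$ given $(\Xi,\mu,y)$:

$$\mathbb E[-\log p_\mu]\ge\mathbb ES_\nu-\mathbb ES_\mu+H(\nu\mid\Xi,\mu,y).$$

Given $(\mu,\nu,y)$, compare the law of $\Xi$ with the law in which $\xi_\nu$ is redrawn from $P_X^n$. The latter does not depend on $\nu$, and the relative entropy between the two has mean $n\alpha_c$. Hence $I(\nu;\Xi\mid\mu,y)\le n\alpha_c$, and

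$$\mathbb E[-\log p_\mu]\ge\log(K-1)-n\alpha_c-o(1)=n(\alpha-\alpha_c)-o(1).$$

Together with Appendix A.2, this proves the theorem. □
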